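# Causal Representation of Dependent Noise with One Geometric Rate for All Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound for the dynamic factor augmented regression model assumes that the noise is a causal function of i.i.d. innovations, with dependence measures that decay at the same geometric rate in every $L^q$. We ask which processes meet this assumption when the innovations may be chosen freely. We prove that every stationary process on a cube, with conditional density bounded above and below and with geometric memory, has a causal representation whose dependence on the remote past is geometrically small in the supremum norm. Neither contraction nor continuity is needed. For functions of such processes, we determine exactly which marginal laws guarantee the assumption with a given index. For finite-state Markov chains, the assumption holds if and only if the chain is finitely dependent. The proof shows that every finitely dependent finite-state Markov chain is a block factor of an i.i.d. sequence.

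# Chapter 1. Introduction

## 1.1 Background

Fan et al. [2023] studied the factor augmented regression model

$$\boldsymbol X=\boldsymbol F\boldsymbol B^\top+\boldsymbol U,\qquad \boldsymbol Y=\boldsymbol F\boldsymbol\gamma+\boldsymbol U\boldsymbol\beta+\boldsymbol e .$$

Zou [2023] allows serially dependent noise. For $n$ observations, $d$ covariates and sparsity $s$, the resulting LASSO error bound has leading term $\sqrt{s(\log d)^{1+2\nu}/n}$. The index $\nu$ comes from an assumption on the noise. One writes

$$e_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots) \tag{1.1}$$

with i.i.d. innovations. Following Wu [2005], set $\delta_{t,q}=\|e_t-e_t^*\|_q$, where $e_t^*$ is computed with $\varepsilon_0$ replaced by an independent copy. Display (2.6) and Assumption 2.4 of Zou [2023] require $\sup_{q\ge2}q^{-\nu}\sup_m\rho^{-m}\sum_{t\ge m}\delta_{t,q}<\infty$ for some $\rho<1$. Equivalently,

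$$\delta_{t,q}\le Cq^\nu\rho^t\qquad\text{for all }t\ge0,\ q\ge2. \tag{1.2}$$

This strengthens the condition $\sum_t\delta_{t,q}\le Cq^\nu$ of Wu and Wu [2016], which the thesis also displays.

The difficulty in (1.2) is that one $\rho$ must serve every $q$. The Gaussian AR(1) noise simulated by Zou [2023] has this property, because its recursion is a contraction. Consider instead

$$e_t=2\tanh(e_{t-1})+\zeta_t, \tag{1.3}$$

and use the standard Gaussian errors $\zeta_t$ as innovations. If $e_0\ge1$, $e_0^*\le-1$ and $|\zeta_1|,\ldots,|\zeta_t|\le1/2$, then $e_t-e_t^*\ge2$. Hence $\delta_{t,q}\ge2c^{(t+1)/q}$, and (1.2) fails for every $\nu$. However, $\delta_{t,q}$ depends on the representation (1.1), and a process has many representations. We ask which processes have *some* representation satisfying (1.2).

The existence of causal representations for Markov chains goes back to Rosenblatt [1960]. Geometric rates are usually obtained in one of two ways.

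- Contraction on average [Diaconis and Freedman, 1999, Wu and Shao, 2004] gives a rate that depends on $q$.
- Coupling from the past [Propp and Wilson, 1996, Comets et al., 2002] makes $e_t=e_t^*$ outside an event of probability $O(\rho^t)$. For bounded noise this gives $\delta_{t,q}=O(\rho^{t/q})$.

Codings with exponential tails for countable-state chains [Angel and Spinka, 2021] likewise control the probability of a discrepancy. Condition (1.2) also constrains the size of very rare discrepancies, so none of these results implies it.

The simplest representations are *block factors*, in which $g$ has finitely many arguments. Block factors are finitely dependent, and the converse is false [Burton et al., 1993, Holroyd and Liggett, 2016]. Aaronson et al. [1992] proved that one-dependent Markov chains with at most four states are two-block factors, and found a five-state chain that is not. To our knowledge, it has not been determined whether a longer block always suffices.

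## 1.2 Contribution

We prove three results.

1. **A uniform representation (Theorem 2.1).** Bounded conditional densities and geometric memory give $\delta_{t,\infty}\le C\rho^t$ on the cube. This replaces the rate $\rho^{t/q}$ by $\rho^t$, for kernels that need only be measurable.
2. **An exact criterion (Theorem 2.2).** All processes of this kind with a given real marginal law admit (1.2) if and only if the quantile function satisfies an explicit Hölder condition. As an application, (1.3) admits (1.2) with the best possible index $\nu=1/2$.
3. **A dichotomy for finite chains (Theorem 3.1).** A finite-state Markov chain either admits (1.2) for no $\nu$, or is a block factor. The second case occurs exactly when the chain is finitely dependent.

Several tools are borrowed: Doeblin's splitting of a kernel, the quantile transformation of Rosenblatt [1952], coupling for chains of infinite order [Bressaud et al., 1999], polymer expansions [Kotecký and Preiss, 1986], and the extraction of separated markers from a colouring [Linial, 1992, Holroyd et al., 2017].

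Two steps appear to be new. We make the failures of a random colouring fall on the splitting times of the chain. We then realize each long-range term of the expansion by a small displacement near its right endpoint.

## 1.3 Structure

Chapter 2 gives the assumptions, the lemmas and the first two theorems. Chapter 3 treats finite-state noise. Chapter 4 applies the results to time series models, and Chapter 5 concludes.

## 1.4 Notation

Intervals $[a,b]$ of times consist of integers, called sites, and $|I|$ is the number of sites in $I$. We write $y_I=(y_t)_{t\in I}$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Let $\Lambda(x)=1/(1+e^{-x})$. For $y,y'\in(0,1)^D$, put

$$\operatorname{dist}(y,y')=\max_i|\Lambda^{-1}(y_i)-\Lambda^{-1}(y_i')|\ \ge\ 4\max_i|y_i-y_i'|.$$

For a distribution function $F$, let $F^{-1}(v)=\inf\{y:F(y)\ge v\}$. Positive constants $c,C$ may change from line to line and never depend on $t$ or $q$.

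# Chapter 2. Causal Representation of Dependent Noise

## 2.1 Dependence Measure

**Definition 2.1.** *A causal representation of a stationary process is a process of the form (1.1) with the same law. For a real process with all moments finite, an index $\nu\ge0$ is admissible if some causal representation satisfies (1.2) for some $C$ and $\rho<1$.*

Innovations may take values in any standard Borel space, since such variables can be generated from uniform ones. Centring a process does not affect admissibility.

Let $(\xi_t)$ be stationary with values in a standard Borel space $E$. Suppose that, given its past $x=(\xi_{t-1},\xi_{t-2},\ldots)$, the variable $\xi_t$ has a jointly measurable density $p(\cdot\mid x)$ with respect to a probability measure $\pi$.

**Assumption 2.1 (Bounded Density).** *There is $c_0\ge1$ such that $1/c_0\le p(y\mid x)\le c_0$ for all $x,y$.*

**Assumption 2.2 (Geometric Memory).** *There is $\theta\in(0,1)$ such that $|p(y\mid x)-p(y\mid x')|\le c_0\theta^j$ whenever $x$ and $x'$ agree in their $j$ most recent entries.*

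We call $e_t=h(\xi_t)$ *regular* if $h$ is real and measurable and $\xi$ satisfies both assumptions.

**Remark 2.1.** Under Assumption 2.1, a Markov chain of any finite order satisfies Assumption 2.2 after $c_0$ is enlarged. Also, the marginal law of $\xi_t$ has density between $1/c_0$ and $c_0$. We may therefore take it as $\pi$, at the cost of replacing $c_0$ by $c_0^2$.

We first record two standard consequences of (1.2).

**Lemma 2.1.** *Suppose a representation satisfies (1.2). Obtain $\tilde e_t$ from $e_t$ by replacing all $\varepsilon_s$, $s\le0$, with independent copies. Then*

$$\|e_0\|_q\le Cq^\nu\qquad\text{and}\qquad\|e_t-\tilde e_t\|_q\le Cq^\nu\rho^t .$$

*Proof of Lemma 2.1.* Let $M_j=\mathbb E(e_t\mid\varepsilon_{t-j+1},\ldots,\varepsilon_t)$. Jensen's inequality gives $\|M_{j+1}-M_j\|_q\le\delta_{j,q}$, and $M_j\to e_t$ in $L^q$. Thus

$$\|e_t-M_j\|_q\le Cq^\nu\rho^j. \tag{2.1}$$

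Take $j=0$ for the first claim. For the second, take $j=t$ and note that $M_t$ is the same for $e_t$ and $\tilde e_t$. □

## 2.2 Construction of the Representation

### 2.2.1 Random Cells

We would like to cut time into long intervals of bounded length by a local rule. No block factor can do this, because no block factor is a proper colouring of $\mathbb Z$ with finitely many colours [Alon and Feldheim, 2014, Holroyd et al., 2017]. The next lemma confines the uncovered sites to a sparse set that is exactly i.i.d.

**Lemma 2.2.** *Let $H>k\ge1$ be integers, and let the colours $c_t$ be i.i.d. uniform on $\{1,\ldots,H\}$. There are shift-equivariant functions of the colours giving variables $\eta_t\in\{0,1\}$ and disjoint intervals, called cells, with the following properties.*

1. *The variable $\eta_t$ is a function of $c_{t-k},\ldots,c_t$, is independent of $(c_s)_{s<t}$, and equals $1$ with probability $k/H$. In particular, the $\eta_t$ are i.i.d.*
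2. *Each cell has between $k+1$ and $2k+1$ sites. Every site with $\eta_t=0$ lies in a cell.*
3. *The cell containing $t$, or the fact that there is none, is determined by the colours within distance $R=(H+3)k$ of $t$.*

*Proof of Lemma 2.2.* Complete $\{c_{t-1},\ldots,c_{t-k}\}$ to a set of exactly $k$ colours by adding the smallest missing ones. Let $\eta_t=1$ if $c_t$ belongs to this set. This proves part 1. It also shows that two zeros of $\eta$ within distance $k$ have different colours.

Select markers in rounds $i=1,\ldots,H$. In round $i$, select each zero of colour $i$ that has no previously selected marker within distance $k$. Distinct markers are more than $k$ apart, and every zero is within distance $k$ of a marker. By induction on the round, the colours within distance $Hk$ of a site determine whether it is a marker.

Assign each site within distance $k$ of some marker to its nearest marker, with ties going to the left. The sites assigned to one marker form a cell. It contains the marker, at least $\lfloor(k+1)/2\rfloor$ sites to its right, and at least $\lceil(k+1)/2\rceil-1$ sites to its left. This proves part 2. The cell of $t$ is determined by the markers within distance $3k$ of $t$, which proves part 3. □

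### 2.2.2 Loss of Memory and Transport

**Lemma 2.3.** *Let $p_t(y\mid x)$, $t\ge0$, be positive conditional densities. Suppose $|\log p_t(y\mid x)-\log p_t(y\mid x')|\le C_1\theta^j$ whenever $x,x'$ agree in their $j\ge0$ most recent entries. Run these kernels from time $0$, starting from two pasts.*

1. *If the pasts agree in their $j$ most recent entries, the two densities of any finite set of future coordinates have ratio at most $e^{v_j}$, where $v_j=C_1\theta^j/(1-\theta)$.*
2. *For arbitrary pasts and $1\le n\le n'$, the two densities of $y_{[n,n']}$ have ratio at most $1+\kappa(n)$, where $\kappa(n)=Ce^{-c\sqrt n}$ and $c,C$ depend only on $C_1,\theta$.*

*Proof of Lemma 2.3.* For part 1, multiply the one-step bounds and integrate out the unwanted coordinates.

For part 2, fix a value of $y_{[n,n']}$ and let $f,f'$ be the two densities there. Put $j=\lfloor\sqrt n\rfloor$. Run the two chains in consecutive stretches of length $j$, using a maximal coupling on each stretch. By part 1, a stretch is identical in the two chains with conditional probability at least $e^{-v_0}$. Stop after the first identical stretch, or after $j$ stretches if there is none.

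Let $u,u'$ be the conditional densities of the fixed value at the stopping time. Then $\mathbb Eu=f$ and $\mathbb Eu'=f'$. On success, $u\le e^{v_j}u'$. On failure, part 1 at time $j^2$ bounds $u$ by $e^{v_0}$ times the conditional density from any other history, so $u\le e^{v_0}f'$. Therefore

$$f\le\{e^{v_j}+e^{v_0}(1-e^{-v_0})^j\}f' .\qquad\square$$

**Lemma 2.4.** *Let $\mu$ be a probability density on $(0,1)^N$ with $1/A\le\mu\le A$. Let $|f|\le\delta\le1$ and $\int f\mu=0$. There is a Markov kernel that carries $\mu$ to $(1+f)\mu$ and that, if $A^2\delta\le1/2$, moves every point by at most $3A^2\delta$ in* dist. *It is measurable in any parameters on which $\mu$ and $f$ depend measurably.*

*Proof of Lemma 2.4.* If $A^2\delta>1/2$, draw a new point from $(1+f)\mu$. Otherwise put $\delta'=A^2\delta$ and $w=1+Af\mu$. Then $w$ is a probability density with $|w-1|\le\delta'$.

Let $S$ be the successive conditional quantile map that carries the uniform law to $w$. Thus $y'=S(y)$ solves $y_i=W_i(y_i')$, where $W_i$ is the distribution function of coordinate $i$ under $w$, given $y_1',\ldots,y_{i-1}'$. Any two values of the density of $W_i$ have ratio at most $K=(1+\delta')/(1-\delta')$. Hence

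$$K^{-1}\frac{v}{1-v}\le\frac{W_i(v)}{1-W_i(v)}\le K\frac v{1-v},\qquad 0<v<1 .$$

It follows that $\operatorname{dist}(y,S(y))\le\log K\le3\delta'$.

Move $y$ to $S(y)$ with probability $1/(A\mu(y))$, and otherwise leave it in place. The resulting density is $\mu-1/A+w/A=(1+f)\mu$. All the formulas are measurable in the parameters. □

### 2.2.3 Dependence on the Remote Past

We can now prove the main result.

**Theorem 2.1.** *Let $\xi$ satisfy Assumptions 2.1–2.2 with $E=(0,1)^D$ and $\pi$ Lebesgue measure. Then $\xi$ has a causal representation $g$, and there are constants $C$, $m_0$ and $\rho<1$, such that*

$$\operatorname{dist}\big(g(\omega),g(\omega')\big)\le C\rho^m$$

*whenever two innovation sequences $\omega,\omega'$ agree in their $m\ge m_0$ most recent entries. In particular, each coordinate has $\delta_{t,\infty}\le C\rho^t$ for all $t\geq0$.*

*Proof of Theorem 2.1.* Each site carries an i.i.d. mark. It consists of a colour, a letter, and uniform variables used for sampling, all independent. The constants in Steps 1–3 depend only on $c_0$ and $\theta$.

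*Step 1: a random environment.* Let $k\ge6$ be an even integer, to be fixed in Step 3. Put $r=k/2$, $H=\lceil2c_0k\rceil$ and $\alpha=k/H$. Apply Lemma 2.2 and define

$$p_t=1\quad\text{if }\eta_t=1,\qquad\qquad p_t=\frac{p-\alpha}{1-\alpha}\quad\text{if }\eta_t=0 .$$

These densities lie in $[1/(2c_0),2c_0]$, and their average over $\eta_t$ is $p$. Both $p$ and the $p_t$ satisfy Lemma 2.3 with $C_1=4c_0^2$. Call a site *free* if it lies in no cell. At free sites, $p_t=1$. We condition on the colours until the end of Step 5.

*Step 2: a process of finite range.* For a cell $B=[a,b]$, let

$$P_B(y_B\mid y_{<a})=\prod_{t\in B}p_t(y_t\mid y_{<t}).$$

Call the last $r$ sites of $B$ its *tail* and the other sites its *body*. Fix a point $o\in E$. Let $P_B^\ell$ be $P_B$ with all entries before time $a-\ell$ replaced by $o$. Let $T_B^\ell$ be the density of the tail under $P_B^\ell$.

Build a process $Y$ as follows. Draw all free sites uniformly and all tails from their densities $T_B^0$, independently. The $r$ sites preceding any cell are free or lie in a tail, so they have now been drawn. Then draw each body from the conditional density $P_B^r/T_B^r$. Each cell uses the uniform variables at its first site.

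Given $Y_{<a}$, the vector $Y_B$ has density

$$Q_B=P_B^r\,T_B^0/T_B^r .$$

We need three properties of $Y$.

(a) Each $Y_t$ is a function of the marks within a bounded distance of $t$.

(b) If $b$ is the right endpoint of a cell, then $Y_{\le b}$ and $Y_{>b+3k}$ are independent. Indeed, a cell meeting $(b+3k,\infty)$ starts after $b+k$, so its body uses only tails and free sites located after $b$.

(c) For a finite set $J$, the density of $Y_J$ given all other sites is proportional to the product of the factors $Q_B$ that involve $J$. Each factor involves only the sites of $[a-r,b]$, an interval of diameter less than $3k$.

*Step 3: expansion of the likelihood ratio.* Write

$$\frac{P_B}{Q_B}=1+\sum_{\ell\ge r}\phi_{B,\ell},\qquad \phi_{B,r}=\frac{P_B^r}{Q_B}-1,\qquad \phi_{B,\ell}=\frac{P_B^\ell-P_B^{\ell-1}}{Q_B}\quad(\ell>r).$$

The function $\phi_{B,\ell}$ depends only on $y_{[a-\ell,b]}$, and

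$$\int\phi_{B,\ell}\,Q_B\,dy_B=0 \tag{2.2}$$

for every past. We have $\phi_{B,r}=T_B^r/T_B^0-1$, and the body has at least $r$ sites. Part 2 of Lemma 2.3 therefore gives $|\phi_{B,r}|\le\kappa(r)$. Part 1 gives $|\phi_{B,\ell}|\le C\theta^\ell$ for $\ell>r$.

Attach to $(B,\ell)$ the interval $I(B,\ell)=[a-\ell,b+6k]$, which has at most $\ell+9k$ sites. Then

$$\sum_{\ell\ge r}\sup|\phi_{B,\ell}|\,e^{5|I(B,\ell)|/k}\le C\Big\{\kappa(r)+\sum_{\ell>r}(\theta e^{5/k})^\ell\Big\}\le k^{-2}, \tag{2.3}$$

where we now fix $k$ large enough for the last inequality.

A *cluster* is a finite nonempty family of pairs $(B,\ell)$, with distinct cells, whose intervals are connected under overlap. For a finite interval $\gamma$, let $\Psi_\gamma$ be the sum of $\prod\phi_{B,\ell}$ over all clusters whose intervals have union $\gamma$. It depends only on $y_\gamma$.

The lengths of the intervals in such a cluster add up to at least $|\gamma|$, and $\gamma$ contains at most $|\gamma|/k$ cells. So (2.3) gives

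$$|\Psi_\gamma|\le e^{-5|\gamma|/k}\{(1+k^{-2})^{|\gamma|/k}-1\}\le k^{-2}e^{-4|\gamma|/k}. \tag{2.4}$$

Here we used $e^{sx}-1\le se^x$ for $0\le s\le1$ and $x\ge0$.

Suppose $\gamma=[u,v]$ is the union of some cluster. All such clusters have the same last cell $B=[a,b]$, determined by $b=v-6k$. Put

$$J_\gamma=[a,b+3k]\subset\gamma\cap[v-8k,v-3k].$$

Each product in $\Psi_\gamma$ is some $\phi_{B,\ell}$ times a function of $y_{<a}$. By (b), the density of $Y_B$ given the sites outside $J_\gamma$ is still $Q_B$. Thus (2.2) yields

$$\mathbb E\big(\Psi_\gamma(Y)\mid Y_t,\ t\notin J_\gamma\big)=0. \tag{2.5}$$

Both (2.4) and (2.5) remain true if the sum defining $\Psi_\gamma$ is restricted to any subset of its clusters.

*Step 4: the corrections.* Let the letters be $\mathsf L,\mathsf M,\mathsf R$, with probabilities $1/k$, $1-2/k$, $1/k$. Call an interval a *word* if its letters read $\mathsf L\mathsf M\cdots\mathsf M\mathsf R$. Distinct words are disjoint. For pairwise disjoint intervals of length at least two, the events of being a word are independent, with probabilities

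$$w_\gamma=k^{-2}(1-2/k)^{|\gamma|-2}\ge k^{-2}e^{-3|\gamma|/k}.$$

By (2.4), $|\Psi_\gamma/w_\gamma|\le e^{-|\gamma|/k}$.

Consider a word $\gamma$ that is the union of a cluster. Let $\mu_\gamma$ be the conditional density of $Y_{J_\gamma}$ given by (c). It lies in $[1/A,A]$ for a constant $A=A(c_0,k)$, since it involves boundedly many factors, each bounded above and below. Move $Y_{J_\gamma}$ by Lemma 2.4, with

$$\mu=\mu_\gamma,\qquad f=\Psi_\gamma/w_\gamma,\qquad\delta=e^{-|\gamma|/k}.$$

Use a fresh uniform variable at the right endpoint of $\gamma$. The condition $\int f\mu=0$ is (2.5); make no move on the null set where it fails. Let $\hat\xi$ be the result of all these moves. Each site is moved at most once.

*Step 5: the law of $\hat\xi$.* Define $\Psi_\gamma^N$ and $\hat\xi^N$ in the same way, using only clusters whose cells lie in $[-N,N]$. Only finitely many moves are then made.

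Sets $J_\gamma$ from distinct words are more than $3k$ apart. By (c), the vectors $Y_{J_\gamma}$ are independent given the remaining sites, with densities $\mu_\gamma$. Neither $\mu_\gamma$ nor $\Psi_\gamma^N$ depends on a site moved by another word. Hence, given the letters, the law of $\hat\xi^N$ has density $\prod_{\text{words }\gamma}(1+\Psi_\gamma^N/w_\gamma)$ with respect to that of $Y$. Averaging over the letters gives the density

$$\sum_{\substack{\text{finite families }\Gamma\text{ of}\\ \text{disjoint intervals}}}\ \prod_{\gamma\in\Gamma}\Psi_\gamma^N=\prod_{B\subset[-N,N]}\Big(1+\sum_{\ell\ge r}\phi_{B,\ell}\Big)=\prod_{B\subset[-N,N]}\frac{P_B}{Q_B}.$$

For the first equality, expand the middle product and split each term into its clusters. All sums converge absolutely.

So the law of $\hat\xi^N$ is that of $Y$ with $Q_B$ replaced by $P_B$ for the cells in $[-N,N]$. Every site $t\in[-N+2k,N-2k]$ now has conditional density $p_t$ given its past.

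Fix $n$. By Lemma 2.3, the density of $\hat\xi^N_{[-n,n]}$ is within a factor $1+\kappa(N-2k-n)$ of the density obtained by running the $p_t$ from time $-N+2k$ with constant past $o$. Now average over the colours. Since the $\eta_t$ are independent, the path density $\prod p_t$ averages to $\prod p$. Another use of Lemma 2.3 shows that the resulting density on $[-n,n]$ is within the same factor of the density of $\xi_{[-n,n]}$.

Finally, $\Psi_\gamma^N=\Psi_\gamma$ when $\gamma\subset[-N,N]$. So for each $t$ we have $\hat\xi_t^N=\hat\xi_t$ for all large $N$. Letting $N\to\infty$ shows that $\hat\xi$ has the law of $\xi$.

*Step 6: causality and the bound.* The move of a word is determined by the marks within a bounded distance of that word. A site $t$ can be moved only by a word whose right endpoint lies in $[t,t+8k]$. Hence there is a constant $R'$ such that $\hat\xi_t$ is a function of the marks at times up to $t+R'$.

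Let $\hat\xi_t^{[n]}$ be obtained by making only the moves of words of length at most $n$. For a suitable $R'$, it is a function of the marks in $[t-n-R',t+R']$. Once $A^2e^{-n/k}\le1/2$, Lemma 2.4 gives

$$\operatorname{dist}(\hat\xi_t,\hat\xi_t^{[n]})\le3A^2e^{-n/k}$$

for every sequence of marks.

Let $\varepsilon_t$ be the mark at $t+R'$. The construction is shift-equivariant, so $\hat\xi$ is a causal representation. Two sequences that agree in their $m$ most recent entries give the same $\hat\xi_t^{[n]}$ for $n=m-2R'-1$. The theorem follows with $\rho=e^{-1/k}$. □

**Remark 2.2.** The lower bound in Assumption 2.1 cannot simply be dropped. The chain on $(0,1)$ with transition density $2\,\mathbb I\{1/4\le|u-v|\le3/4\}$ has a uniform marginal, and its consecutive values differ by at least $1/4$. Suppose $\nu=0$ were admissible. Letting $q\to\infty$ in (2.1) and rounding $M_j$ for a large $j$ would give a proper colouring that is a block factor. This contradicts the result cited in Section 2.2.1.

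## 2.3 Admissible Indices

For a distribution function $F$, let $G=F^{-1}\circ\Lambda$ be its quantile function on the logistic scale.

**Theorem 2.2.** *Let $F$ have all moments finite, and let $\nu\ge0$. The following are equivalent.*

(i) *The index $\nu$ is admissible for every regular process with marginal $F$.*

(ii) *It is admissible for $e_t=F^{-1}(V_t)$, where $V$ is the stationary Markov chain on $(0,1)$ with transition density $1+\frac12(2u-1)(2v-1)$.*

(iii) *There are $a,C>0$ such that, for all $x\in\mathbb R$ and $0<z\le1$,*

$$|G(x)|+\frac{G(x+z)-G(x)}{z^a}\le C(1+|x|)^\nu . \tag{2.6}$$

*Proof of Theorem 2.2.* The process in (ii) is regular with marginal $F$, so (i) implies (ii).

*(iii) implies (i).* Let $e_t=h(\xi_t)$ be regular, with $\pi$ the marginal law of $\xi_t$. There is a measurable map $\iota:(0,1)^2\to E$ that carries Lebesgue measure to $\pi$ and satisfies $h(\iota(v,w))=F^{-1}(v)$ almost everywhere. To construct it, use $w$ to draw the state from its conditional law given $h=F^{-1}(v)$.

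Given $\xi$, draw points $\bar\xi_t$ independently from Lebesgue measure conditioned on $\iota(\bar\xi_t)=\xi_t$. The conditional Lebesgue density of $\bar\xi_t$ is $p$ with $\iota$ applied to each argument. Thus Theorem 2.1 applies to $\bar\xi$.

Let $Z_t$ be $\Lambda^{-1}$ of the first coordinate in that representation. Then $Z_t$ is logistic, $e_t=G(Z_t)$, and $|Z_t-Z_t^*|\le C\rho^t\le1$ for all large $t$. For such $t$, (2.6) gives

$$\delta_{t,q}\le C\rho^{at}\,\big\|(2+|Z_t|)^\nu\big\|_q\le Cq^\nu\rho^{at}.$$

For the remaining $t$, use $\delta_{t,q}\le2\|G(Z_0)\|_q\le Cq^\nu$.

*(ii) implies (iii).* We may assume that $F$ is not a point mass. For every $x$,

$$\mathbb P(|e_0|\ge|G(x)|)\ge\min\{\Lambda(x),1-\Lambda(x)\}\ge e^{-|x|}/2 .$$

The moment bound of Lemma 2.1 with $q=2+|x|$ therefore gives

$$|G(x)|\le C(1+|x|)^\nu. \tag{2.7}$$

Choose $y$ with $u_0=F(y)\in(0,1)$, and let $\mathcal A=\{e_0>y\}=\{V_0>u_0\}$. The $t$-step density of $V$ is $1+3\cdot6^{-t}(2u-1)(2v-1)$. With $z_t=\frac34u_06^{-t}$, it follows that

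$$\mathbb P(V_t\le v\mid\mathcal A)=v-4z_tv(1-v),\qquad t\ge1 .$$

The odds of this probability equal $v/(1-v)$ times the factor $1-4z_t/(1+4z_tv)$, which is at most $e^{-2z_t}$. Taking $v=\Lambda(x+z_t)$ gives

$$\mathbb P\big(e_t<G(x+z_t)\mid\mathcal A\big)\le\Lambda(x-z_t).$$

This inequality concerns only the law of $(e_0,e_t)$, so it holds in the representation supplied by (ii). There $\tilde e_t$ is independent of $\mathcal A$, and $\mathbb P(\tilde e_t\le G(x))\ge\Lambda(x)$. Consequently,

$$\mathbb P\big(e_t-\tilde e_t\ge G(x+z_t)-G(x)\big)\ge\mathbb P(\mathcal A)\{\Lambda(x)-\Lambda(x-z_t)\}\ge c\,6^{-t}e^{-|x|}.$$

Apply Lemma 2.1 with $q=2+t+|x|$. For any $a>0$ with $6^{-a}>\rho$, we obtain

$$G(x+z_t)-G(x)\le C(2+t+|x|)^\nu\rho^t\le C(1+|x|)^\nu z_t^a .$$

Monotonicity of $G$ extends this to all $z\le z_1$, and (2.7) covers $z_1<z\le1$. □

**Corollary 2.1.** *Let $e$ be regular. Suppose its marginal has a density $f$ with $F(1-F)\le Cf$. Then $\nu$ is admissible if and only if $\sup_{q\ge2}q^{-\nu}\|e_0\|_q<\infty$.*

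*Proof of Corollary 2.1.* Necessity is Lemma 2.1. Conversely, the moment bound gives (2.7) as above. On $\{0<F<1\}$ we have $(\Lambda^{-1}\circ F)'=f/\{F(1-F)\}\ge1/C$ almost everywhere. So $G$ is Lipschitz, and (2.6) holds with $a=1$. □

The hypothesis holds for any density within constant factors of a uniform density, a Laplace density, or a finite mixture of Gaussian densities.

# Chapter 3. Finite-State Noise

A gap in the support makes $G$ discontinuous, so (2.6) fails for nonconstant finite-valued noise. For Markov chains we can still decide each case individually.

**Theorem 3.1.** *Let $e$ be a stationary Markov chain on a finite subset of $\mathbb R$, with transition matrix $P$ and marginal $\pi>0$. Let $\Pi$ be the matrix whose rows all equal $\pi$. The following are equivalent.*

(i) *Some index $\nu$ is admissible.*

(ii) *Some causal representation has $\sum_t\delta_{t,q}=o(\sqrt q)$ as $q\to\infty$.*

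(iii) *The chain is finitely dependent, that is, $P^k=\Pi$ for some $k\ge1$.*

(iv) *The chain is a block factor of an i.i.d. sequence.*

*Proof of Theorem 3.1.* Statement (iv) implies (i), with $\nu=0$, and it implies (ii). Let $\lambda$ be the spectral radius of $P-\Pi$. Since $P^t-\Pi=(P-\Pi)^t$ for $t\ge1$, statement (iii) says that $\lambda=0$. Also,

$$\Gamma_t:=\max_{x,y}\big|\mathbb P(e_0=x,e_t=y)-\pi(x)\pi(y)\big|\ge c\lambda^t. \tag{3.1}$$

*(i) implies (iii).* Distinct states are separated, so Lemma 2.1 gives

$$\Gamma_t\le\mathbb P(e_t\ne\tilde e_t)\le(Cq^\nu\rho^t)^q .$$

By (3.1), $\lambda\le\rho^q$ for every $q$. Hence $\lambda=0$.

*(ii) implies (iii).* Let $a_s=\mathbb P(e_s\ne e_s^*)$, so that $a_s^{1/q}\le C\delta_{s,q}$. Expand the indicators of $\{e_0=x\}$ and $\{e_t=y\}$ into martingale differences along the innovations. By Jensen's inequality, the difference at lag $s$ has $L^2$ norm at most $\sqrt{a_s}$. Orthogonality then gives $\Gamma_t\le\sum_s\sqrt{a_sa_{s+t}}$.

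Raise this inequality to the power $2/q\le1$ and sum over $t$:

$$\sum_{1\le t\le q}(c\lambda^t)^{2/q}\le\sum_{s,t}(a_sa_{s+t})^{1/q}\le C\Big(\sum_s\delta_{s,q}\Big)^2 .$$

If $\lambda>0$, the left side is at least $c'q$, which contradicts (ii).

*(iii) implies (iv).* Since $P-\Pi$ is nilpotent, $\operatorname{tr}P=1$. So some state $o$ has $P(o,o)>0$. Every state leads to $o$ within $k$ steps. Put $\tau(o)=o$, and for $x\ne o$ let $\tau(x)$ be the next state on a shortest path to $o$. Then $P(x,\tau(x))>0$ and $\tau^k\equiv o$.

Choose $H$ so that $\alpha=k/H<\min_xP(x,\tau(x))$. Define a stochastic matrix $Q$ by

$$P(x,y)=\alpha\,\mathbb I\{y=\tau(x)\}+(1-\alpha)Q(x,y).$$

Let $\varepsilon_t$ consist of a colour $c_t$ and an independent uniform variable, and let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. Apply Lemma 2.2. Then shift all cells to the right by $R+1$, leaving $\eta$ unchanged. The shifted cell containing $t$, or the fact that there is none, is determined by $c_{t-2R-1},\ldots,c_{t-1}$. Define a process by two rules.

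- On a shifted cell $[a,b]$, draw $e_b$ from $\pi$, without reference to $e_{a-1}$. Fill the other sites with the Markov bridge from $e_{a-1}$ to $e_b$. Both draws use the uniform variable at $a$.
- At any other site $t$, put $e_t=\tau(e_{t-1})$ if $\eta_t=1$. If $\eta_t=0$, draw $e_t$ from $Q(e_{t-1},\cdot)$, using the uniform variable at $t$.

Call $t$ a *reset* if it ends a shifted cell, or if it ends $k$ consecutive applications of $\tau$. The value at a reset does not depend on earlier values.

Every interval $[s,s+R+3k]$ contains a reset. If a shifted cell meets $[s,s+R+k]$, its right endpoint is one. If none does, then no original cell meets $[s-R-1,s+k-1]$. In that case $\eta=1$ on $[s,s+k-1]$, and $s+k-1$ is a reset.

The two rules therefore define a unique process. Moreover, $e_t$ is a fixed function of $\varepsilon_{t-m},\ldots,\varepsilon_t$ for a constant $m$.

It remains to identify its law. Call $t$ a *cut* if no shifted cell contains both $t$ and $t+1$. A cut is followed by a segment, which is either one shifted cell or one site outside the shifted cells. Whether $t$ is a cut, and the type and length $l$ of the next segment, are $\mathcal F_t$-measurable.

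Given $\mathcal F_t$, that segment has the law of $l$ steps of $P$ from $e_t$. For a single site, this holds because $\eta_{t+1}$ is Bernoulli$(\alpha)$ and independent of $\mathcal F_t$. For a cell, it holds because $P^l=\Pi$. By the tower property, applied over successive segments, any finite path after a cut $t$ has the law of the $P$-chain from $e_t$, given $\mathcal F_t$.

The first cut at or after $-3k$ is a stopping time and is at most $-k$. Since $P^k=\Pi$, the vector $(e_0,\ldots,e_n)$ has the stationary Markov law for every $n$. The constructed process is stationary, so it has the required law. □

**Remark 3.1.** Part (ii) concerns the original norm of Wu and Wu [2016]. A two-state chain with nonzero autocorrelation is bounded, yet it needs $\nu\ge1/2$ in that norm under every representation. In the geometric norm it has no admissible index.

# Chapter 4. Examples

We use one closure property. Suppose $e_t=\Phi(W_t,W_{t-1},\ldots)$, where

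$$|\Phi(w)-\Phi(w')|\le C\sum_{j\ge0}\theta^j|w_j-w_j'|,\qquad\theta<1. \tag{4.1}$$

Then $\delta^e_{t,q}\le C\sum_{j\le t}\theta^j\delta^W_{t-j,q}$. So every index admissible for $W$ is admissible for $e$. All processes below are stationary, and $\zeta_t$ is independent of the past.

## 4.1 Regime Switching

Let

$$e_t=\phi e_{t-1}+W_t,\qquad W_t=\mu(S_t)+\sigma(S_t)\zeta_t .$$

Here $|\phi|<1$ and $\sigma>0$. The regime $S$ is a finite Markov chain with positive transition probabilities, independent of the standard Gaussian sequence $\zeta$.

The chain $(S_t,\zeta_t)$ satisfies Assumptions 2.1–2.2, and the marginal of $W_t$ is a finite Gaussian mixture. Corollary 2.1 and (4.1) show that $\nu=1/2$ is admissible for $e$. No smaller index is admissible, since $\|e_0\|_q\ge c\sqrt q$.

In particular, adding arbitrarily small Gaussian errors to a correlated two-state chain with positive transitions changes its set of admissible indices from the empty set to $[1/2,\infty)$.

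## 4.2 Threshold Autoregression

Let $e_t=m(e_{t-1},\ldots,e_{t-j})+\zeta_t$, where $\zeta_t$ is Laplace and $m$ is any bounded measurable function. Jumps are allowed. The conditional and marginal densities are within constant factors of the Laplace density. By Corollary 2.1, the admissible indices are exactly $\nu\ge1$.

## 4.3 Nonlinear Gaussian Autoregression

Let $e_t=m(e_{t-1})+\zeta_t$ with standard Gaussian errors. Suppose that $|m|\le b$ and that $m$ is Lipschitz with an arbitrary constant. Suppose also that, for some $K$ and $\theta<1$, it is $\theta$-Lipschitz on each of $(-\infty,-K]$ and $[K,\infty)$. This includes (1.3). We show that the admissible indices are exactly $\nu\ge1/2$.

Ratios of shifted Gaussian densities are unbounded, so we first change variables. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-K-b,K+b]$, equals $1$ outside a compact set, and satisfies $|\chi'|\le1/(2b)$. Put $z_t=m(e_t)$. For $|z|\le b$, the map $w\mapsto w+\chi(w)z$ is an increasing bijection. We may therefore define $W_t$ by

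$$e_t=W_t+\chi(W_t)z_{t-1}.$$

Then $z_t=m(W_t+\chi(W_t)z_{t-1})$. This recursion is Lipschitz in $W_t$. It is a $\theta$-contraction in $z_{t-1}\in[-b,b]$, because the argument of $m$ stays in one outer half-line whenever $\chi(W_t)\ne0$.

Hence $z_t$ and $e_t$ are functions of $(W_t,W_{t-1},\ldots)$ satisfying (4.1). Fixing the $j$ most recent values of $W$ determines $z_t$ to within $2b\theta^j$.

Let $\varphi$ be the standard Gaussian density. The conditional density of $W_t$ given its past is

$$\varphi\big(w+(\chi(w)-1)z_{t-1}\big)\,\big(1+\chi'(w)z_{t-1}\big).$$

Its ratio to $\varphi(w)$ equals $1$ outside a compact set. The ratio is bounded above and below, and is uniformly Lipschitz in $z_{t-1}$. So $W$ is regular, in general with infinite memory.

Corollary 2.1 and (4.1) make $\nu=1/2$ admissible for $e$. Lemma 2.1 excludes smaller indices, since $\|e_0\|_q\ge\|\zeta_0\|_q-b$.

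# Chapter 5. Conclusion and Discussion

Condition (1.2) covers many processes whose defining recursions are expanding or discontinuous. For regular noise, a Hölder condition on the marginal quantile function is sufficient, and no weaker condition on the marginal suffices. For finite-state Markov noise, the condition forces finite dependence, which in turn forces a block factor representation.

Any theorem that assumes (1.2), and whose conclusion depends only on the law of the noise, can use these representations. The same holds in regression when the noise is independent of the design. In the Gaussian examples of Chapter 4, the exponent $1+2\nu$ is then $2$, as for linear AR(1) noise. These statements concern the scope of the assumption, and we do not claim that this exponent is optimal for the LASSO.

Three questions remain open. We have not optimized the rate $\rho$ in Theorem 2.1. Section 4.3 does not cover regression functions of linear growth. For a mixing finite chain that is not finitely dependent, the least possible growth of $\sum_t\delta_{t,q}$ lies between the order $\sqrt q$ proved here and the order $q$ given by coupling from the past.
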